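# SPANNING TREES DETERMINE THE WORST-CASE ACCURACY OF THE DISINTEGRATION LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee proved that a sufficiently continuous family of measures with small disintegration loss is close to the true conditional distributions with high probability. We determine how close, for a latent variable in an arbitrary compact metric space and in the worst case over all observation spaces. When the model maps and the true and approximate conditional laws are Lipschitz, and the failure probability is at most 1/3, the optimal error is given up to universal constants by the lengths of minimum spanning trees of separated subsets of the latent space. A square-root rate holds exactly when these lengths are bounded. In a Banach space this means that the latent space lies on a rectifiable curve. On $[0,1]^m$ the optimal exponent is $1/(m+1)$, and one fixed model attains it. The lower bound extends to concave moduli of continuity. It remains sharp on cubes of dimension at least two, but not on the interval.

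## 1. INTRODUCTION

Let $P$ be a probability measure on a metric space $\mathcal X$, let $\phi:\mathcal X\to\mathcal Y$ be an observation map, and let $\{P_y\}$ be the conditional distributions given $\phi=y$. To find them, Lee [Lee20] proposes to look for a family $\{Q_y\}$ for which both

$$\mathcal L_1=\mathbb E_{y\sim\phi_*P}\,\mathbb E_{x\sim Q_y}\,d(\phi(x),y),\qquad \mathcal L_2=W\big(P,\ \mathbb E_{y\sim\phi_*P}\,Q_y\big)$$

are small, where $W$ is the 1-Wasserstein distance. Theorem 3.6 of [Lee20] justifies this. Under continuity assumptions and two conditions on $\phi_*P$, for all $\epsilon_1,\epsilon_2>0$ there are $\delta_1,\delta_2>0$ such that $\mathcal L_1\le\delta_1$ and $\mathcal L_2\le\delta_2$ force $W(P_y,Q_y)\le\epsilon_2$ outside a set of probability $\epsilon_1$.

How small can $\epsilon_2$ be made in terms of the other three numbers? For Lipschitz families in a fixed Euclidean dimension, a square-root bound is known [BLPW24]. In inference, however, the observation may be as complicated as an image or a function, while the quantity to be inferred lies in a fixed space $\mathcal Z$. We therefore ask for the best guarantee that does not depend on the observation space.

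An informal example shows that the square root can fail. Cut $\mathcal Z=[0,1]^m$ into $n=r^{-m}$ cells. Let the observation have $n$ independent coordinates, also independent of the latent variable, and give it an $\ell^1$ metric of diameter $r$. Suppose that $Q_y$ wrongly lets the $i$-th coordinate rearrange the mass inside the $i$-th cell. This family is Lipschitz, and its error is of order $r$. But given a sample in cell $i$, only one of the $n$ coordinates is biased. Correcting that coordinate costs about $r/n=r^{m+1}$, so the loss is no larger than this.

Our main result, theorem 4.6, says that examples of this kind are extremal for every compact $\mathcal Z$. Let $\ell(r)$ be the largest length of a minimum spanning tree of an $r$-separated subset of $\mathcal Z$. For 1-Lipschitz model maps, $L$-Lipschitz conditional laws with $L\ge1$, and $\epsilon_1\le1/3$, the best possible $\epsilon_2$ for the latent variable is, up to universal factors,

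$$\inf_{r>0}\left\{r+\sqrt{L\,\ell(r)\,\frac{\delta_1+\delta_2}{\epsilon_1}}\right\}.$$

The second section sets up the problem. The third builds the examples from minimum matchings. The fourth proves that they cannot be improved, using an electrical network to choose Kantorovich potentials in a stable way. The fifth treats other moduli of continuity. The last two discuss earlier work and applications.

## 2. WORST-CASE ERROR

Throughout, $\mathcal Z$ is a compact metric space of diameter $D>0$, and $[a]$ is the unit mass at $a$. For a signed measure $h$ of total mass zero, put $\langle f,h\rangle=\int f\,dh$, and let $\|h\|$ be the supremum of $\langle f,h\rangle$ over 1-Lipschitz $f$. Kantorovich–Rubinstein duality says that $W(p,q)=\|p-q\|$.

**Definition 2.1.** A *model over $\mathcal Z$* consists of

1. a bounded complete separable metric space $\mathcal X$ and a separable metric space $\mathcal Y$;
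2. 1-Lipschitz maps $\phi:\mathcal X\to\mathcal Y$ and $\psi:\mathcal X\to\mathcal Z$;
3. a Borel probability measure $P$ on $\mathcal X$ with a disintegration $\{P_y\}$. That is, $\{P_y\}$ is a measurable family of probability measures with $P_y(\phi^{-1}(y))=1$ and $P=\int P_y\,\mu(dy)$, where $\mu=\phi_*P$.

It is a *product model* if $\mathcal X=\mathcal Y\times\mathcal Z$ with the sum metric and $\phi,\psi$ are the projections. A *candidate* is any measurable family $\{Q_y\}$ of probability measures on $\mathcal X$. We write

$$p_y=\psi_*P_y,\qquad q_y=\psi_*Q_y,\qquad h_y=p_y-q_y .$$

**Definition 2.2.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(D)\ge D$. A model and a candidate form an *admissible pair* for $(\omega,\delta_1,\delta_2)$ if $\mathcal L_1\le\delta_1$, $\mathcal L_2\le\delta_2$, and

$$\max\{W(p_y,p_{y'}),\,W(q_y,q_{y'})\}\le\omega(d(y,y'))\qquad\text{for all }y,y'.$$

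The *worst-case error* $\operatorname{Err}_\omega=\operatorname{Err}_\omega(\epsilon_1,\delta_1,\delta_2)$ is the infimum of all $\epsilon_2\ge0$ such that every admissible pair satisfies $\mu\{y:W(p_y,q_y)>\epsilon_2\}\le\epsilon_1$.

We always assume that $0<\epsilon_1\le1/3$, that $\delta_1,\delta_2\ge0$, and that

$$\tau:=(\delta_1+\delta_2)/\epsilon_1>0 .$$

**Definition 2.3.** For finite $S\subseteq\mathcal Z$, let $\operatorname{mst}(S)$ be the least total length of a tree with vertex set $S$. Call $S$ *$r$-separated* if its distinct points are at distance at least $r$. Put

$$\ell(r)=\max_{S\ r\text{-separated}}\operatorname{mst}(S),\qquad \Theta_\omega(\tau)=\inf_{r,\rho>0}\Big\{r+\omega(\rho)+\frac{\tau\,\ell(r)}{\rho}\Big\}.$$

We record three observations.

- The maximum exists by compactness. The function $\ell$ is nonincreasing, is at least $D$ for $r\le D$, and vanishes for $r>D$. Hence $\min(\tau,D)\le\Theta_\omega(\tau)\le D$.
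- Join two points of $S$ when their distance is at most $s$, and let $n_S(s)$ be the number of components. Kruskal's algorithm gives
$$\operatorname{mst}(S)=\int_0^\infty(n_S(s)-1)\,ds.\tag{2.1}$$
If $N(r)$ is the largest size of an $r$-separated set, it follows for $r\le D$ that
$$\tfrac12\,rN(r)\le\ell(r)\le rN(r)+\int_r^DN(s)\,ds.\tag{2.2}$$
- Lee measures the error by $W(P_y,Q_y)$. For compact $\mathcal X$ this is the case $\psi=\mathrm{id}$. In a product model we have
$$W(p_y,q_y)\le W(P_y,Q_y)\le W(p_y,q_y)+\mathbb E_{x\sim Q_y}d(\phi(x),y),$$
and the last term exceeds $2\tau$ with probability at most $\epsilon_1/2$. All our examples are product models. So for $\tau\le D$, theorem 4.6 also determines the worst case of Lee's error over product models, with different universal constants.

## 3. A LOWER BOUND FROM MATCHINGS

The first lemma finds many independent directions in which a measure can be perturbed. Its second assertion is due to Khan, Mim and Ostrovskii [KMO19].

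**Lemma 3.1.** *A finite set $S\subseteq\mathcal Z$ with $|S|\ge2$ contains distinct points $a_1,b_1,\dots,a_n,b_n$ such that, with $d_i=d(a_i,b_i)$,*

$$\sum_id_i\ge\tfrac14\operatorname{mst}(S),\qquad\Big\|\sum_it_i([a_i]-[b_i])\Big\|=\sum_i|t_i|d_i\quad\text{for all }t\in\mathbb R^n.$$

*Proof of lemma 3.1.* Choose a subset $T\subseteq S$ of even size uniformly at random, and take a shortest perfect matching of $T$. If $n_S(s)\ge2$, each of the $n_S(s)$ components meets $T$ in an odd number of points with probability $1/2$. Each such component is left by a matching edge longer than $s$, and one edge serves at most two components. Thus the expected number of matching edges longer than $s$ is at least $(n_S(s)-1)/4$. By (2.1), some $T$ has a shortest matching $\{a_i,b_i\}$ of length at least $\operatorname{mst}(S)/4$.

Fix signs $e_i=\pm1$. By Birkhoff's theorem, $\|\sum e_i([a_i]-[b_i])\|$ is the length of a perfect matching of $T$, so it is at least $\sum d_i$. An optimal 1-Lipschitz $f$ must therefore satisfy $e_i(f(a_i)-f(b_i))=d_i$ for every $i$. Choosing $e_it_i=|t_i|$ and testing against $f$ gives "$\ge$" in the identity. The reverse is the triangle inequality. □

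The second lemma hides such perturbations from the loss. Let $\nu_i^+,\nu_i^-$ $(1\le i\le n)$ be probability measures on $\mathcal Z$. Let $0<w\le1/(2n)$, $0<\pi\le1$ and $\lambda_1,\dots,\lambda_n>0$, and put $\lambda_0=\lambda_1+\dots+\lambda_n$. Take

$$\mathcal Y=\{0,1\}\times[-1,1]^n,\qquad d(y,y')=\sum_{i=0}^n\lambda_i|y_i-y_i'|.$$

Under $\mu$ the coordinates are independent, $y_0=1$ with probability $\pi$, and the others are uniform. Note that

$$\sum_{i\ge1}\lambda_i|y_0y_i-y_0'y_i'|\le d(y,y').\tag{3.1}$$

Put

$$p=\frac1{2n}\sum_i(\nu_i^++\nu_i^-),\qquad q_y=p+wy_0\sum_iy_i(\nu_i^+-\nu_i^-),$$

and consider the product model $P=\mu\otimes p$, $P_y=[y]\otimes p$.

**Lemma 3.2.** *Let $\Delta=\frac23\pi w\lambda_0$. There are two candidates with $\mathcal Z$-marginals $q_y$. One has $\mathcal L_1=0$ and $\mathcal L_2\le\Delta$, and the other has $\mathcal L_1=\Delta$ and $\mathcal L_2=0$. Both satisfy*

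$$W(Q_y,Q_{y'})\le3d(y,y')+w\sum_i|y_0y_i-y_0'y_i'|\,W(\nu_i^+,\nu_i^-).\tag{3.2}$$

*Proof of lemma 3.2.* Put $\theta=2nw\le1$. Let $T_i^\pm:\mathcal Y\to\mathcal Y$ replace $y_i$ by $y_i\mp\theta y_0(1-y_i^2)/2$. As a function of $y_i$, this is an increasing bijection of $[-1,1]$ with derivative $1\pm\theta y_0y_i$. Hence $T_i^\pm$ pushes $(1\pm\theta y_0y_i)\mu$ forward to $\mu$. Define

$$Q_y=[y]\otimes q_y,\qquad Q_y'=\frac1{2n}\sum_{i,\pm}(1\pm\theta y_0y_i)\,[T_i^\pm y]\otimes\nu_i^\pm .$$

Then $\int Q_y'\,d\mu=P$, and

$$\mathcal L_1(Q')=\frac1n\sum_i\lambda_i\,\mathbb E\,\frac{\theta y_0(1-y_i^2)}2=\Delta .$$

Clearly $\mathcal L_1(Q)=0$. The same displacements transport $\int Q_y\,d\mu$ to $\int Q'_y\,d\mu=P$, so $\mathcal L_2(Q)\le\Delta$.

For $Q$, (3.2) is immediate. For $Q'$, first move each $T_i^\pm y$ to $T_i^\pm y'$. These maps are 2-Lipschitz, so this costs at most $2d(y,y')$. Then transfer mass $w|y_0y_i-y_0'y_i'|$ between the two terms with index $i$, at unit cost at most $\lambda_i+W(\nu_i^+,\nu_i^-)$. Now apply (3.1). □

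**Theorem 3.3.** *For every compact $\mathcal Z$ and every modulus $\omega$,*

$$\operatorname{Err}_\omega\ge\Theta_\omega(\tau)/24 .$$

*Proof of theorem 3.3.* Put $r=\Theta_\omega(\tau)/3$, and choose $\rho>0$ with $\omega(\rho)=r$. The definition of $\Theta_\omega$ gives

$$\tau\ell(r)\ge r\rho.\tag{3.3}$$

Apply lemma 3.1 to an $r$-separated set attaining $\ell(r)$, and put $M=\sum d_i$. Then $M\ge\ell(r)/4$ and $M\ge nr$. We may therefore use lemma 3.2 with

$$\nu_i^+=[a_i],\quad\nu_i^-=[b_i],\quad w=\frac r{4M},\quad\lambda_i=\frac{\rho d_i}{4M},\quad\pi=3\epsilon_1 .$$

(1) The family $p_y$ is constant. By (3.1), and because $\omega$ is concave and nondecreasing,

$$W(q_y,q_{y'})=w\sum_id_i|y_0y_i-y_0'y_i'|\le r\min\Big\{1,\frac{d(y,y')}\rho\Big\}\le\omega(d(y,y')).$$

(2) By (3.3),

$$\Delta=\frac{\epsilon_1r\rho}{8M}\le\frac{\epsilon_1\tau}2\le\max(\delta_1,\delta_2).$$

So one of the two candidates gives an admissible pair.

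(3) We have $W(p_y,q_y)=wy_0\sum_id_i|y_i|$, and the law of $\sum d_i|y_i|$ is symmetric about $M/2$. Thus the error is at least $wM/2=r/8$ with probability $\pi/2>\epsilon_1$.

It follows that $\operatorname{Err}_\omega\ge r/8$. □

These examples satisfy all the hypotheses of [Lee20, Theorem 3.6].

- By (3.2), the full families $P_y$ and $Q_y$ have modulus of continuity $3s+\omega(s)$.
- Balls of a given radius centred in the support of $\mu$ have mass bounded below. This gives Lee's small-ball condition.
- For each $y'$, the variable $d(y',y)$ with $y\sim\mu$ has density at most $1/\lambda_1$. This gives Lee's condition on thin annuli.

In Lee's theorem, $\delta_1$ and $\delta_2$ may depend on the model. On a cube this freedom does not improve the worst exponent, because one model is bad at all scales. For the same reasons as above, that model also satisfies Lee's hypotheses.

**Proposition 3.4.** *Let $\mathcal Z=[0,1]^m$ be Euclidean, let $\mathcal Y=[-1,1]^{\mathbb N}$ have the metric $\sum_{j\ge1}j^{-1-1/m}|y_j-y_j'|$, and let $P$ be the product of the uniform measures. For every $0<\delta\le1$ there is a candidate with $y\mapsto q_y$ 1-Lipschitz, $\mathcal L_1=0$ and $\mathcal L_2\le\delta$, such that $W(p_y,q_y)\ge c_m\delta^{1/(m+1)}$ with probability at least $1/2$. Here $c_m>0$ depends only on $m$.*

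*Proof of proposition 3.4.* Let $k=\lceil\delta^{-1/(m+1)}\rceil$, and cut $\mathcal Z$ into $n=k^m$ equal cubes $C_i$. Let $\nu_i^+$ be uniform on the concentric cube of half the volume, and $\nu_i^-$ uniform on the rest of $C_i$. Then $p$ is Lebesgue measure. A function equal to $\pm d(\cdot,\partial C_i)$ on each $C_i$ is 1-Lipschitz, so for some $c=c(m)>0$,

$$\frac ck\sum|t_i|\le\Big\|\sum t_i(\nu_i^+-\nu_i^-)\Big\|\le\frac{\sqrt m}k\sum|t_i|.$$

Apply lemma 3.2 with $\pi=1$ and $y_0\equiv1$ to the coordinates $y_{n+1},\dots,y_{2n}$, leaving the others unmoved. Take $w=2^{-1-1/m}/(n\sqrt m)$. Since $w\sqrt m/k=(2n)^{-1-1/m}$, the family $q_y$ is 1-Lipschitz. Also $\Delta\le wn\cdot n^{-1-1/m}\le k^{-m-1}\le\delta$. The error is at least $cwn/(2k)$ whenever $\sum_i|y_{n+i}|\ge n/2$, which has probability $1/2$. □

## 4. AN ELECTRICAL NETWORK APPROACH

To bound the error from above, we seek nearly optimal Kantorovich potentials that vary slowly with $y$ in the supremum norm. Fix $z_0,z_1\in\mathcal Z$ with $d(z_0,z_1)=D$. Let $\mathcal F$ be the set of 1-Lipschitz functions on $\mathcal Z$ that vanish at $z_0$.

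**Lemma 4.1.** *Consider an admissible pair, and let $0<\rho\le D$ and $b,K\ge0$. Suppose that functions $F_y\in\mathcal F$ satisfy*

$$\langle F_y,h_y\rangle\ge\|h_y\|-b,\qquad\|F_y-F_{y'}\|_\infty\le K\,d(y,y')/\rho$$

*for all $y,y'$. Then $\|h_y\|\le b+2\omega(\rho)+\tau(K+2D)/\rho$ with $\mu$-probability at least $1-\epsilon_1$.*

*Proof of lemma 4.1.* Put $a=\tau(K+2D)/\rho$, and let $B$ be the open set where $\|h_y\|>b+2\omega(\rho)+a$. We may assume $B\ne\emptyset$. Let $\chi(y)=(1-d(y,B)/\rho)_+$. Since $\|h_y-h_{y'}\|\le2\omega(d(y,y'))$, we have $\langle F_y,h_y\rangle\ge a$ wherever $\chi(y)>0$.

The function $G(y,z)=\chi(y)F_y(z)$ is 1-Lipschitz in $z$ and $\Lambda$-Lipschitz in $y$, where $\Lambda=(K+D)/\rho$. So $g(x)=G(\phi(x),\psi(x))$ is $(1+\Lambda)$-Lipschitz. As $P_y$ is concentrated on $\phi^{-1}(y)$,

$$\begin{aligned}a\,\mu(B)\le\int\chi(y)\langle F_y,h_y\rangle\,\mu(dy)&=\int g\,dP-\mathbb E_y\mathbb E_{x\sim Q_y}G(y,\psi(x))\\&\le\int g\,dP-\mathbb E_y\mathbb E_{x\sim Q_y}g(x)+\Lambda\delta_1\\&\le(1+\Lambda)\delta_2+\Lambda\delta_1\le a\epsilon_1 .\qquad\square\end{aligned}$$

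A *network* on a finite set $S\subseteq\mathcal Z$ assigns a conductance $c_e\ge0$ to each pair $e=\{a,b\}$, so that the pairs with $c_e>0$ form a connected graph. Its energy is $\mathcal E(u)=\sum_ec_e(u(a)-u(b))^2$, with bilinear form $\mathcal E(u,v)$. The effective resistance $R_e=R(a,b)$ is the least number such that

$$(u(a)-u(b))^2\le R(a,b)\,\mathcal E(u)\quad\text{for all }u.\tag{4.1}$$

Write $d_e=d(a,b)$, and call $A=\sum_ec_ed_e^2$ the *weight* of the network. It bounds the energy of every 1-Lipschitz function. On measures of total mass zero on $S$, define the seminorm

$$|h|_R=\inf\Big\{\sum_it_iR(a_i,b_i):\ h=\sum_it_i([a_i]-[b_i]),\ t_i>0\Big\}.$$

Count each spanning forest with the product of its conductances. Let $\kappa$ count the spanning trees, $\kappa_2$ the forests with two components, and $\kappa_2(e)$ those among the latter that separate the ends of $e$. We use the following known facts.

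**Theorem 4.2.** *In every network:*

1. *(Kirchhoff; see [LP16, RSW23].) $R_e=\kappa_2(e)/\kappa=\partial\log\kappa/\partial c_e$. In particular, $c_eR_e$ is the probability that $e$ lies in a spanning tree drawn proportionally to the product of its conductances.*
2. *([RSW23, Theorem C and (5.12)].) For every $s\in S$,*
$$\frac{\kappa_2}\kappa=\frac14\sum_ec_eR_e^2+\frac34\sum_{e=\{a,b\}}c_e\big(R(a,s)-R(b,s)\big)^2 .$$

The second identity is proved in [RSW23] for multigraphs, that is, for integer conductances. Homogeneity and continuity extend it to all conductances.

**Lemma 4.3.** *Let $|S|\ge2$ and $\sigma>0$, and let $k_s\ge1$ for $s\in S$. There is a network on $S$ of weight at most $4\operatorname{mst}(S)+\sigma\sum_sk_s$ such that $R(a,b)\le d(a,b)$ for all pairs, and*

$$R(a,b)\le\frac{d(a,b)}{\min(k_a,k_b)}\quad\text{whenever }d(a,b)\le\sigma.$$

*Proof of lemma 4.3.* Call $e=\{a,b\}$ short if $d_e\le\sigma$, and long otherwise. Put $k_e=\min(k_a,k_b)$ for short pairs and $k_e=1$ for long pairs. The function

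$$\kappa(c)\exp\Big(-\sum_ec_ed_e/k_e\Big)$$

tends to zero at infinity on $\{c\ge0\}$, so it attains a positive maximum there. At a maximizer, theorem 4.2(1) gives $R_e\le d_e/k_e$, with equality when $c_e>0$. This proves the resistance bounds.

Let $T_0$ be a minimum spanning tree of $S$. Every two-component forest separates the ends of some edge of $T_0$. By theorem 4.2,

$$\sum_{e\text{ long}}c_ed_e^2\le\sum_ec_eR_e^2\le\frac{4\kappa_2}\kappa\le4\sum_{e\in T_0}R_e\le4\operatorname{mst}(S).$$

For the random tree $T$ of theorem 4.2(1),

$$\sum_{e\text{ short}}c_ed_e^2=\sum_{e\text{ short}}c_eR_e\,k_ed_e\le\sigma\,\mathbb E\sum_{\{a,b\}\in T}\min(k_a,k_b)\le\sigma\sum_sk_s .$$

The last step follows by rooting $T$ and charging each edge to its end farther from the root. □

We next have to move measures from $\mathcal Z$ to a finite set. Rounding by a partition of unity has a poor Lipschitz constant where many balls overlap. The numbers $k_s$ let us compensate by lowering the resistances in those places, so no doubling assumption is needed.

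**Lemma 4.4.** *Let $r\le D$, and let $S$ be a maximal $r$-separated set containing $z_0,z_1$. There are a network on $S$ of weight at most $104\,\ell(r)$ and probability measures $\Pi_z$ on $S$, continuous in $z\in\mathcal Z$, such that $\Pi_z$ is supported within distance $12r$ of $z$ and*

$$|\Pi_z-\Pi_{z'}|_R\le25\,d(z,z').$$

*Proof of lemma 4.4.* Let $V(s)=\{s'\in S:d(s,s')\le5r\}$. Go through $S$ in nonincreasing order of $|V(s)|$. Declare $s$ a centre if $V(s)$ is disjoint from $V(s')$ for every earlier centre $s'$. Each $s\in S$ then has a centre $j(s)$ with

$$d(s,j(s))\le10r,\qquad|V(j(s))|\ge|V(s)|.$$

Put $k_s=|V(s)|$ at centres and $k_s=1$ elsewhere. By disjointness, $\sum k_s\le2|S|$. Take the network of lemma 4.3 with $\sigma=25r$. By (2.2), its weight is at most $4\ell(r)+50r|S|\le104\,\ell(r)$.

Let $g_s(z)=(2r-d(z,s))_+$. Maximality of $S$ gives $\sum_sg_s(z)\ge r$. Define

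$$\Pi_z=\frac{\sum_sg_s(z)\,[j(s)]}{\sum_sg_s(z)}.$$

This is continuous and has the required support. If $d(z,z')>r$, then because $R\le d$, any coupling gives $|\Pi_z-\Pi_{z'}|_R\le d(z,z')+24r\le25d(z,z')$.

Suppose $d(z,z')\le r$, and let $I=\{s:g_s(z)+g_s(z')>0\}$. This set has diameter at most $5r$. Hence $k_{j(s)}\ge|I|$ for $s\in I$, and $j(I)$ has diameter at most $25r$. All resistances between points of $j(I)$ are therefore at most $25r/|I|$. The mass that must be moved to turn $\Pi_z$ into $\Pi_{z'}$ is half their $\ell^1$ distance, which is at most

$$\frac{\sum_s|g_s(z)-g_s(z')|}{\sum_sg_s(z)}\le\frac{|I|\,d(z,z')}r .$$

Multiplying the two bounds finishes the proof. □

**Lemma 4.5.** *Take a network of weight $A$ on $S\ni z_0$, and let $\eta>0$. For $h$ of total mass zero on $S$, let $u_h$ maximize $\langle u,h\rangle-\frac\eta2\mathcal E(u)$ over 1-Lipschitz $u:S\to\mathbb R$ with $u(z_0)=0$. Then*

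$$\langle u_h,h\rangle\ge\|h\|-\eta A/4,\qquad\|u_h-u_{h'}\|_\infty\le|h-h'|_R/\eta .$$

*Proof of lemma 4.5.* The maximizer is unique because the network is connected. For every 1-Lipschitz $v$ it satisfies

$$\langle v-u_h,h\rangle\le\eta\,\mathcal E(u_h,v-u_h).\tag{4.2}$$

We need not require $v(z_0)=0$, since adding a constant changes neither side. The first claim follows from $\mathcal E(u_h,v-u_h)\le\mathcal E(v)/4\le A/4$.

For the second claim, the triangle inequality reduces us to $h-h'=t([a]-[b])$ with $t>0$. Put $g=u_h-u_{h'}$, and let $\theta:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. Each increment of $u_h-\theta(g)$ or of $u_{h'}+\theta(g)$ is a convex combination of the corresponding increments of $u_h$ and $u_{h'}$. So both functions are 1-Lipschitz. Insert them in (4.2) for $h$ and $h'$ respectively, and add. This gives

$$\eta\,\mathcal E(\theta(g))\le\eta\,\mathcal E(g,\theta(g))\le t\big(\theta(g(a))-\theta(g(b))\big),\tag{4.3}$$

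where the first inequality holds term by term.

Taking $\theta=\mathrm{id}$ and using (4.1), we get $0\le g(a)-g(b)\le tR(a,b)/\eta$. For $\theta=\max(\cdot,g(a))$ the right side of (4.3) vanishes. So $\theta(g)$ is constant, that is, $g\le g(a)$. In the same way, $\theta=\min(\cdot,g(b))$ gives $g\ge g(b)$. Since $g(z_0)=0$, we conclude that $\|g\|_\infty\le tR(a,b)/\eta$. □

We can now determine the worst-case error.

**Theorem 4.6.** *Let $\mathcal Z$ be a compact metric space with more than one point, and let $\omega(s)=Ls$ with $L\ge1$. For $0<\epsilon_1\le1/3$ and $\tau=(\delta_1+\delta_2)/\epsilon_1>0$,*

$$\frac1{24}\,\Theta_\omega(\tau)\le\operatorname{Err}_\omega(\epsilon_1,\delta_1,\delta_2)\le52\,\Theta_\omega(\tau),\qquad\Theta_\omega(\tau)=\inf_{r>0}\Big\{r+2\sqrt{L\tau\,\ell(r)}\Big\}.$$

*Proof of theorem 4.6.* The formula for $\Theta_\omega$ comes from minimizing over $\rho$, and the lower bound is theorem 3.3. For the upper bound we show that, for all $r,\rho>0$,

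$$\operatorname{Err}_\omega\le48r+28L\rho+52\,\tau\ell(r)/\rho.\tag{4.4}$$

Since $\operatorname{Err}_\omega\le D$, we may assume $r,\rho\le D$. Take an admissible pair, and take $S$, the network and $\Pi$ from lemma 4.4. Put $\bar h_y=\int\Pi_z\,h_y(dz)$. Rounding moves each of $p_y,q_y$ by at most $12r$, so $\|\bar h_y-h_y\|\le24r$. Integrating the estimate of lemma 4.4 against optimal couplings gives

$$|\bar h_y-\bar h_{y'}|_R\le25\big(W(p_y,p_{y'})+W(q_y,q_{y'})\big)\le50L\,d(y,y').$$

Apply lemma 4.5 with $\eta=L\rho/\ell(r)$, and extend the resulting potentials to $\mathcal Z$ by

$$F_y(z)=\min_{s\in S}\big(u_{\bar h_y}(s)+d(s,z)\big).\tag{4.5}$$

This extension is 1-Lipschitz and does not increase supremum distances. Therefore

$$\langle F_y,h_y\rangle\ge\|\bar h_y\|-26\eta\,\ell(r)-24r\ge\|h_y\|-26L\rho-48r,$$

$$\|F_y-F_{y'}\|_\infty\le50L\,d(y,y')/\eta=50\,\ell(r)\,d(y,y')/\rho .$$

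Lemma 4.1 and $D\le\ell(r)$ give (4.4). □

**Corollary 4.7.** *In the setting of theorem 4.6, fix $\mathcal Z$ and $L$ and let $\tau\to0$.*

1. *$\operatorname{Err}_\omega=O(\sqrt\tau)$ if and only if $\operatorname{mst}(S)$ is bounded over all finite $S\subseteq\mathcal Z$. For $\mathcal Z$ in a Banach space, this holds if and only if $\mathcal Z$ lies on a curve of finite length.*
2. *If $\mathcal Z$ has upper box dimension $m\in[0,\infty]$, then*
$$\liminf_{\tau\to0}\frac{\log\operatorname{Err}_\omega}{\log\tau}=\frac1{1+\max(1,m)} .$$
3. *For $\mathcal Z=[0,1]^m$ we have $\operatorname{Err}_\omega\asymp(L\tau)^{1/(m+1)}$, with constants depending only on $m$.*

*Proof of corollary 4.7.* (1) Bounded $\ell$ gives $\Theta_\omega=O(\sqrt\tau)$. Conversely, that estimate provides radii $r_\tau\to0$ with $\ell(r_\tau)$ bounded, and $\ell$ is monotone.

A curve through $\mathcal Z$ bounds every $\operatorname{mst}(S)$ by its length. In the other direction, walk around minimum spanning trees of finer and finer nets. This gives polygonal curves of length at most $2\sup\ell$ in the closed convex hull of $\mathcal Z$, which is compact. Parametrize them at constant speed. The Arzelà–Ascoli theorem gives a limit curve of finite length containing $\mathcal Z$.

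(2) By (2.2) and $\ell\ge D$, we have $\limsup_{r\to0}\log\ell(r)/\log(1/r)=\beta$, where $\beta=\max(m-1,0)$. For $\beta'>\beta$, the choice $r=\tau^{1/(2+\beta')}$ gives $\Theta_\omega=O(r)$. Conversely, monotonicity of $\ell$ gives $\Theta_\omega(\tau)\ge r$ at $\tau=r^2/(L\ell(r))$. So the lower limit is $1/(2+\beta)$.

(3) For $r\le D$ we have $\ell(r)=1$ if $m=1$, and $\ell(r)\asymp r^{1-m}$ by (2.2) if $m\ge2$. □

## 5. OTHER MODULI OF CONTINUITY

Lee's theorem allows families that are only uniformly continuous. Theorem 3.3 already covers every modulus. In the upper bound we replace the network by Gaussian smoothing, at the price of a sum over scales. Put $r_k=2^{-k}D$ and

$$\ell_J^*=\Big(\sum_{k=1}^J\ell(r_k)^{2/3}\Big)^{3/2}\le J^{3/2}\,\ell(r_J).$$

**Theorem 5.1.** *For every compact $\mathcal Z$, every modulus $\omega$, every integer $J\ge1$ and every $\rho>0$,*

$$\operatorname{Err}_\omega\le4r_J+8\,\omega(\rho)+4\tau\ell_J^*/\rho .$$

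*In particular, on $[0,1]^m$ with $m\ge2$ we have $\operatorname{Err}_\omega\asymp\Theta_\omega(\tau)$ for every modulus, with constants depending only on $m$. For a fixed modulus $Ls^\alpha$ with $0<\alpha\le1$, the order on these cubes as $\tau\to0$ is $\tau^{\alpha/(1+\alpha m)}$.*

*Proof of theorem 5.1.* We may assume $\rho\le D$. Let $S_0=\{z_0\}$, and for $1\le k\le J$ let $S_k$ be a maximal $r_k$-separated set containing $z_0,z_1$. Give each $s\in S_k$ a parent $\hat s\in S_{k-1}$ with $d(s,\hat s)\le2r_k$. For $f\in\mathcal F$ define the vector

$$\Gamma f=\big(\sigma_k(f(s)-f(\hat s))\big)_{1\le k\le J,\ s\in S_k},\qquad\sigma_k=\omega(\rho)\,\ell(r_k)^{-1/3}(\ell_J^*)^{-2/3}.$$

Summing along the ancestors of $s\in S_J$ gives $f(s)=v_s\cdot\Gamma f$, for a vector $v_s$ of Euclidean norm $(\sum_k\sigma_k^{-2})^{1/2}=\ell_J^*/\omega(\rho)$. If $\xi$ is a standard Gaussian vector, then by (2.2),

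$$\mathbb E\sup_{f\in\mathcal F}\xi\cdot\Gamma f\le\sum_k2r_k|S_k|\sigma_k\le4\sum_k\ell(r_k)\sigma_k=4\omega(\rho).\tag{5.1}$$

Take an admissible pair, put $\gamma=2\omega(\rho)/\rho$, and define

$$U_y(f)=\inf_{y'}\{\langle f,h_{y'}\rangle+\gamma\,d(y,y')\},\qquad\Phi_y(\xi)=\max_{f\in\mathcal F}\{U_y(f)+\xi\cdot\Gamma f\}.$$

Concavity gives $\omega(s)\le\omega(\rho)(1+s/\rho)$, and hence

$$\langle f,h_y\rangle-2\omega(\rho)\le U_y(f)\le\langle f,h_y\rangle.\tag{5.2}$$

The maximum defining $\Phi_y$ exists because $U_y$ is continuous on the compact set $\mathcal F$. Also $|\Phi_y-\Phi_{y'}|\le\gamma\,d(y,y')$.

The function $\Phi_y$ is convex and Lipschitz. At almost every $\xi$ it is differentiable, and there every maximizer $f$ has $\Gamma f=\nabla\Phi_y(\xi)$. The restriction of such an $f$ to $S_J$ is thus $u_{y,\xi}(s)=v_s\cdot\nabla\Phi_y(\xi)$. The average $u_y=\mathbb Eu_{y,\xi}$ is 1-Lipschitz and vanishes at $z_0$. Let $F_y\in\mathcal F$ be its extension as in (4.5). Gaussian integration by parts gives

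$$|u_y(s)-u_{y'}(s)|=\big|\mathbb E\,(v_s\cdot\xi)(\Phi_y(\xi)-\Phi_{y'}(\xi))\big|\le2\ell_J^*\,d(y,y')/\rho .$$

Choose $f^*\in\mathcal F$ with $\langle f^*,h_y\rangle=\|h_y\|$. Let $\bar h_y$ be the image of $h_y$ under a Borel nearest-point map to $S_J$, so that $\|\bar h_y-h_y\|\le2r_J$. Comparing a maximizer with $f^*$ and using (5.2), we get

$$\langle u_{y,\xi},\bar h_y\rangle\ge\|h_y\|-2r_J-2\omega(\rho)+\xi\cdot\Gamma f^*-\sup_f\xi\cdot\Gamma f .$$

Taking expectations and using (5.1) gives $\langle F_y,h_y\rangle\ge\|h_y\|-4r_J-6\omega(\rho)$. Lemma 4.1 with $K=2\ell_J^*$, together with $D\le\ell_J^*$, proves the inequality.

On a cube with $m\ge2$ we have $\ell(r)\asymp r^{1-m}$, so $\ell_J^*\asymp\ell(r_J)$. Given $r\le D$, choose $J$ with $r_J<r\le2r_J$. The remaining claims then follow from the inequality and theorem 3.3. □

On the interval, some loss from the sum over scales is unavoidable. Thus theorem 4.6 does not extend to all moduli.

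**Proposition 5.2.** *Let $\mathcal Z=[0,1]$, $\omega(s)=\sqrt s$, $\epsilon_1\le1/7$ and $\tau\le1/8$. Then $\Theta_\omega(\tau)\asymp\tau^{1/3}$, whereas for universal constants $c,C>0$,*

$$c\,\tau^{1/3}\log^{1/6}(1/\tau)\le\operatorname{Err}_\omega\le C\,\tau^{1/3}\log^{1/2}(1/\tau).$$

*Proof of proposition 5.2.* Here $\ell=1$ on $(0,1]$, which gives the order of $\Theta_\omega$. Put $J=\lfloor\frac13\log_2(1/\tau)\rfloor$. Theorem 5.1 with $\ell_J^*=J^{3/2}$ and $\rho=J\tau^{2/3}$ gives the upper bound.

For the lower bound, index lemma 3.2 by the $2^J-1$ dyadic intervals $I$ of length greater than $2^{-J}$. Let $\nu_I^+$ be uniform on the two ends of $I$, and let $\nu_I^-$ be the unit mass at its midpoint. Let $H_I$ be $+1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Passing to distribution functions and using orthogonality,

$$\Big\|\sum t_I(\nu_I^+-\nu_I^-)\Big\|=\frac12\Big\|\sum t_IH_I\Big\|_{L^1}\le\frac12\Big(\sum|I|\,t_I^2\Big)^{1/2}.\tag{5.3}$$

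Take $w=(\tau/(10J))^{1/3}\le2^{-J-1}$, $\lambda_I=w^2|I|$ and $\pi=7\epsilon_1$. By (5.3) and (3.1), $W(q_y,q_{y'})^2\le d(y,y')$. Moreover $\Delta=\frac{14}3\epsilon_1w^3J\le\epsilon_1\tau/2$. So one of the two candidates gives an admissible pair.

The error equals $wy_0X/2$, where $X=\|\sum y_IH_I\|_{L^1}\le\sqrt J$. At almost every point of $[0,1]$, the value $V$ of $\sum y_IH_I$ is a sum of $J$ independent uniform variables on $[-1,1]$. Thus $\mathbb EV^2=J/3$ and $\mathbb EV^4\le3(\mathbb EV^2)^2$, and Hölder's inequality gives $\mathbb E|V|\ge\sqrt J/3$. It follows that $\mathbb EX\ge\sqrt J/3$, so $X\ge\sqrt J/6$ with probability at least $1/6$. The error is therefore at least $w\sqrt J/12$ with probability at least $7\epsilon_1/6$. □

We have not determined the correct power of the logarithm in this case.

## 6. RELATED WORKS

The loss and the qualitative stability theorem are Lee's [Lee20]. That theorem allows a uniformly continuous $\phi$ and a noncompact $\mathcal X$. Our upper bounds need Lipschitz model maps and a compact latent space, but impose no condition on $\phi_*P$.

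The closest quantitative work we know is by Blanchet, Larsson, Park and Wiesel [BLPW24]. For Euclidean processes they bound the adapted Wasserstein distance in terms of the ordinary one. For Lipschitz kernels they obtain a square-root bound, with constants that depend on the dimension. Acciaio, Hou and Pammer [AHP25] obtain bounds under Sobolev assumptions on the densities. Corollary 4.7 identifies exactly when a square-root bound survives uniformly over observation spaces, and theorem 4.6 gives the replacement in every other case. Our examples use $\ell^1$ metrics of growing or infinite dimension, so they are consistent with those results. We do not claim that our rates are optimal when $\mathcal Y$ is required to be Euclidean.

Chemseddine, Hagemann, Steidl and Wald [CHSW24] handle the difference between joint and conditional distances by restricting the couplings. For losses based on maximum mean discrepancy, Martino, Hosseini, Sagiv and Taghvaei [MHST26] derive conditional guarantees from joint minimization, at rates that deteriorate with the dimension of the observation.

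Several tools are borrowed.

- The isometric embedding in lemma 3.1 is from [KMO19]. Bounding matchings through odd clusters is standard; see [GW95, IR13].
- The maximization in lemma 4.3 is the optimal design argument of Kiefer and Wolfowitz [KW60]. The two-forest identity is due to Richman, Shokrieh and Wu [RSW23].
- Rounding by partitions of unity is familiar from Lipschitz extension [LN05]. The truncation in lemma 4.5 is the usual route to maximum principles for variational inequalities [KS80].
- Theorem 5.1 uses a Gaussian version of Sellke's functional Steiner point [Sel20]. Multiscale noise with small transport norm appears in work on private measures [BSV24].

## 7. POTENTIAL APPLICATIONS

Theorem 4.6 turns a bound on the population loss into a guarantee for summaries of a posterior. Suppose that a 1-Lipschitz statistic takes values in an interval of length $D$, and that its true and fitted conditional laws are $L$-Lipschitz with $L\ge1$. Its conditional error is then at most $104\sqrt{LD\tau}$ with probability at least $1-\epsilon_1$, whatever the dimensions of $\mathcal X$ and $\mathcal Y$. For the joint law of $m$ such statistics, the order $\tau^{1/(m+1)}$ is the best that can be promised.

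The theorem also bears on the weight $\lambda$ in Lee's objective $\mathcal L_2+\lambda\mathcal L_1$. The lower bound is attained with $\mathcal L_1=0$. So for Lipschitz families and a given value of the objective, raising $\lambda$ above 1 improves the worst-case guarantee by at most a universal factor.
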